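# A Short Proof of the Guarantee for Timing-Constrained Global Routing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Held, Müller, Rotter, Scheifele, Traub, and Vygen gave a resource sharing algorithm for fractional global routing with static timing constraints. We give a short, self-contained proof of their main theorem, for the same algorithm and the same bounds.**

**If the optimum load of the resources $\mathcal R$ lies between $1/2$ and $2$, a $\sigma$-approximate routing oracle yields a $\sigma(1+\omega)$-approximate fractional solution. For bounded $\omega>0$ this takes $\mathcal O(\omega^{-2}\log|\mathcal R|)$ phases. With linear delays and boundedly many pins per net, there is a polynomial-time oracle with $\sigma=1$. If moreover a feasible routing exists and the delay bounds of the model are valid, the congestion is at most $1+\omega$ and the worst slack is at least $-\omega H$, where $H$ is their constant.**

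**The proof needs no classification of timing edges and no enumeration of tree topologies.**

***Index Terms*—global routing, static timing, resource sharing, Steiner trees**

## I. Introduction

A global router must divide scarce wiring space among the nets of a chip so that every signal arrives in time. Timing constraints concern paths, and a netlist can have exponentially many of them. Held et al. [6] avoid listing these paths. They treat each edge of the timing graph as a resource, for which one net and two arrival times compete.

Their main result [6, Theorem 14] says that exponential price updates solve the resulting fractional problem almost optimally, with a guarantee on both congestion and slack. We restate it as Theorem 7 and prove it from the definitions.

### A. Earlier analyses

The proof in [6] has three ingredients.

- Convergence is imported from Müller, Radke, and Vygen [11], whose method continues that of Garg and Könemann [5].
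- The slack bound first sets aside the uncritical timing edges by a three-case lemma. It then estimates the capacity of every other edge twice, forwards and backwards, and averages the estimates.
- The exact routing oracle enumerates all tree topologies and embeds each by dynamic programming.

The model originates in [7] and is developed further in [2], [12], [13]. Blankenburg [1] sharpened the analysis of resource sharing, and Kolmogorov [9] analyzed cyclic price updates for mixed packing and covering constraints. These two works address the abstract problem rather than timing. For nets with many pins, the oracle problem can be approximated within a logarithmic factor [8], [10]. Our point of comparison is the proof in [6] together with the part of [11] that it needs.

### B. Our contribution

We simplify the argument in three places.

1. *Intervals.* A single formula in minima, maxima, and means describes all arrival time intervals. These operations preserve timing constraints, so edges need no case distinction. The formula also shows that a feasible routing has feasible arrival times inside the intervals, a step that [6] leaves implicit.
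2. *Slack.* We add the resource constraints along a path before estimating anything. The arrival times cancel, and only the widths of the intervals remain.
3. *Oracle.* An optimum tree is obtained from one shortest path in a graph of token positions.

The tokens adapt an idea of Feldman and Ruhl [4] for directed Steiner problems. That solutions of difference constraints are closed under minima and maxima is folklore. Theorem 1 is the potential argument of [5] and [11], reduced to one inequality per phase, and we claim no new idea there. The only outside result we use is Dijkstra's algorithm.

Section II analyzes the price updates and the model of [6]. Section III provides the oracles, and Section IV proves the main theorem.

## II. Resource sharing and timing

### A. Price updates

Let $\mathcal R$ and $\mathcal C$ be finite sets of *resources* and *customers*. Each customer $c$ has a convex *block* $B_c$ and convex functions $\mathrm{usg}_{c,r}:B_c\to\mathbb R_{\ge0}$ for $r\in\mathcal R$. A *solution* $b$ selects $b(c)\in B_c$ for every $c$. Its *usage* of $r$ is $\sum_c\mathrm{usg}_{c,r}(b(c))$, and its *load* is the largest usage of any resource. Given prices $y_r\ge0$, an *oracle with ratio* $\sigma\ge1$ returns some $\beta\in B_c$ whose cost $\sum_r y_r\,\mathrm{usg}_{c,r}(\beta)$ is at most $\sigma$ times that of any other element of $B_c$.

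Fix $\gamma,\rho>0$. Start with all prices equal to 1 and perform $p$ *phases*, each a finite sequence of *steps*. A step calls the oracle of some customer $c$ with the current prices, gives the answer $\beta$ a weight $\xi>0$, and multiplies every $y_r$ by $\exp(\gamma\xi\,\mathrm{usg}_{c,r}(\beta))$. We require that

- $\xi\,\mathrm{usg}_{c,r}(\beta)\le\rho$ in every step and for every $r$, and
- the weights of each customer sum to 1 in each phase.

The output for $c$ is $\frac1p\sum\xi\beta$, summed over all steps of $c$.

*Theorem 1:* Suppose that a solution $b^*$ has load at most $\lambda$ and that $\gamma(\rho+\sigma\lambda)<1$. Then the output has load at most
$$\mu+\frac{\ln|\mathcal R|}{\gamma p},\qquad\text{where }\ \mu:=\frac{\sigma\lambda}{1-\gamma(\rho+\sigma\lambda)}.$$

PROOF. Consider a phase that raises the sum of the prices from $\Phi$ to $\Phi+\Delta$ and ends with prices $y'$. For $0\le\tau\le\gamma\rho$, the inequality $\exp(\tau)\le1/(1-\tau)$ gives $(1-\gamma\rho)(\exp(\tau)-1)\le\tau$. Hence $1-\gamma\rho$ times the increase caused by a step with prices $y\le y'$ is at most
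$$\gamma\xi\sum_r y_r\,\mathrm{usg}_{c,r}(\beta)\ \le\ \gamma\xi\sigma\sum_r y'_r\,\mathrm{usg}_{c,r}(b^*(c)).$$
Summing over the phase yields
$$(1-\gamma\rho)\Delta\ \le\ \gamma\sigma\lambda(\Phi+\Delta),$$
that is, $\Delta\le\gamma\mu\Phi$. So the final prices sum to at most $|\mathcal R|\exp(\gamma\mu p)$. If the output has usage $U$ on $r$, then by convexity the final price of $r$ is at least $\exp(\gamma pU)$. Take logarithms. ∎

### B. Routings and delays

Each net $N\in\mathcal N$ is a customer. Its block consists of the formal convex combinations of its finitely many Steiner trees, with wire types, in the global routing graph $G$. A choice $b$ from these blocks is a *routing*. Each edge of $G$ is a resource, and a tree uses the fraction of the edge's space that its wire occupies.

The timing graph $D$ is an acyclic digraph. Its sources $x\in V_{\rm in}$ have arrival times $\mathrm{at}(x)$, and its sinks $z\in V_{\rm out}$ have required arrival times $\mathrm{rat}(z)$. A *timing path* runs from $V_{\rm in}$ to $V_{\rm out}$, and every vertex lies on one. The delay $d_b(e)\ge 0$ of an edge $e=(u,v)$ is determined by the tree of the net $N(v)$ that contains the pin $v$. Usages and delays extend linearly to convex combinations.

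For $d:E(D)\to\mathbb R$, write $d(Q)$ for the sum of $d$ over a path $Q$, and put
$$a_d^{\to}(v):=\max\{\mathrm{at}(x)+d(Q): Q\text{ a path from }x\in V_{\rm in}\text{ to }v\},$$
$$a_d^{\leftarrow}(v):=\min\{\mathrm{rat}(z)-d(Q): Q\text{ a path from }v\text{ to }z\in V_{\rm out}\}.$$
The *worst slack* $\mathrm{ws}(d)$ is the minimum of $\mathrm{rat}(z)-\mathrm{at}(x)-d(P)$ over all timing paths $P$, with ends $x$ and $z$. Equivalently,
$$\mathrm{ws}(d)=\min_v\big(a_d^{\leftarrow}(v)-a_d^{\to}(v)\big).\tag{1}$$
A routing $b$ is *feasible* if it uses each edge of $G$ by at most 1 and $\mathrm{ws}(d_b)\ge0$.

Call $a:V(D)\to\mathbb R$ a *$d$-schedule* if $a(u)+d(u,v)\le a(v)$ for all edges $(u,v)$. Both $a_d^{\to}$ and $a_d^{\leftarrow}$ are $d$-schedules, and a $d$-schedule is a $d'$-schedule whenever $d'\le d$. Moreover, *the pointwise minimum, maximum, and mean of two $d$-schedules are $d$-schedules*, because these operations are monotone and commute with adding a constant.

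### C. Arrival time intervals

The model includes delay bounds $0<d_{\rm lb}\le d_{\rm ub}$. We call them *valid* if $d_{\rm lb}\le d_b\le d_{\rm ub}$ for all routings $b$. Set $\mathrm{relax}:=\max\{0,-\mathrm{ws}(d_{\rm lb})\}$ and
$$a_{\rm lb}^{\to}:=a^{\to}_{d_{\rm lb}},\qquad a_{\rm lb}^{\leftarrow}:=a^{\leftarrow}_{d_{\rm lb}}+\mathrm{relax},\qquad a_{\rm ub}^{\to}:=a^{\to}_{d_{\rm ub}},\qquad a_{\rm ub}^{\leftarrow}:=a^{\leftarrow}_{d_{\rm ub}}.$$
Let $m:=\frac12(a_{\rm ub}^{\to}+a_{\rm ub}^{\leftarrow})$. In [6], a vertex $v$ with $a_{\rm ub}^{\leftarrow}(v)\le a_{\rm ub}^{\to}(v)$ receives the interval
$$B_v:=\big[\max\{a_{\rm lb}^{\to}(v),a_{\rm ub}^{\leftarrow}(v)\},\ \min\{a_{\rm lb}^{\leftarrow}(v),a_{\rm ub}^{\to}(v)\}\big],$$
and every other vertex receives $B_v:=\{m(v)\}$. Write $B_v=[a_{\min}(v),a_{\max}(v)]$ and $w:=a_{\max}-a_{\min}$.

*Proposition 2:* At every vertex,
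$$a_{\min}=\max\{a_{\rm lb}^{\to},\min\{a_{\rm ub}^{\leftarrow},m\}\},\qquad a_{\max}=\min\{a_{\rm lb}^{\leftarrow},\max\{a_{\rm ub}^{\to},m\}\},\tag{2}$$
$$0\le w\le\min\{a_{\rm ub}^{\to}-a_{\rm lb}^{\to},\ a_{\rm lb}^{\leftarrow}-a_{\rm ub}^{\leftarrow}\}.\tag{3}$$

PROOF. We have $a_{\rm lb}^{\to}\le a_{\rm ub}^{\to}$ and $a_{\rm ub}^{\leftarrow}\le a_{\rm lb}^{\leftarrow}$, and (1) gives $a_{\rm lb}^{\to}\le a_{\rm lb}^{\leftarrow}$. At a vertex of the first kind, $a_{\rm ub}^{\leftarrow}\le m\le a_{\rm ub}^{\to}$. At any other vertex, $a_{\rm lb}^{\to}\le a_{\rm ub}^{\to}\le m\le a_{\rm ub}^{\leftarrow}\le a_{\rm lb}^{\leftarrow}$. Both claims can be read off from these inequalities. ∎

### D. Timing resources

Fix $\omega>0$. Each $v\in V(D)$ becomes a customer that chooses an arrival time $a(v)\in B_v$. Each edge $e=(u,v)$ of $D$ becomes a *delay resource* with capacity $\mathrm{cap}(e):=a_{\max}(v)-a_{\min}(u)$. Its only users are $u$, $N(v)$, and $v$, which contribute the three terms on the left of
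$$\frac{a(u)-a_{\min}(u)}{\mathrm{cap}(e)}+\frac{d_b(e)}{\mathrm{cap}(e)}+\frac{a_{\max}(v)-a(v)}{\mathrm{cap}(e)}\ =\ 1+\frac{a(u)+d_b(e)-a(v)}{\mathrm{cap}(e)}.\tag{4}$$
Each $z\in V_{\rm out}$ is also the sole user of a *relaxation resource*. Its usage is $1+\omega\,(a(z)-a_{\min}(z))/w(z)$, read as 1 if $w(z)=0$.

By (2), $a_{\min}$ and $a_{\max}$ are $d_{\rm lb}$-schedules, so $\mathrm{cap}(e)\ge d_{\rm lb}(e)+\max\{w(u),w(v)\}$. Thus capacities are positive, and a vertex never uses more than $1+\omega$ of any resource.

This completes the instance. Its blocks are polytopes and its usage functions are affine, so the minimum load $\lambda^*$ is attained.

### E. Load and slack

*Lemma 3:* If the delay bounds are valid and $b$ is a feasible routing, then $\mathrm{relax}=0$, and $b$ extends to a solution of load at most 1.

PROOF. Put $d:=d_b$. Since $\mathrm{ws}(d_{\rm lb})\ge\mathrm{ws}(d)\ge0$, we have $\mathrm{relax}=0$. Validity gives $a_{\rm lb}^{\to}\le a_d^{\to}\le a_{\rm ub}^{\to}$, and with (1) it gives $a_d^{\to}\le a_d^{\leftarrow}\le a_{\rm lb}^{\leftarrow}$. Hence $a_d^{\to}\le a_{\max}$ by (2), and
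$$a:=\max\{a_d^{\to},a_{\min}\}=\max\{a_d^{\to},\min\{a_{\rm ub}^{\leftarrow},m\}\}.$$
The first expression shows that $a(v)\in B_v$ for all $v$. The second shows that $a$ is a $d$-schedule, so (4) is at most 1. For $z\in V_{\rm out}$, (3) gives $w(z)=0$, so every relaxation resource has usage 1. ∎

Let $\delta:=d_{\rm ub}-d_{\rm lb}\ge0$. With maxima taken over all timing paths, define
$$M:=\max_Q\big(\delta(Q)\,|E(Q)|\big),\qquad H:=\max_Q d_{\rm ub}(Q)+M.$$
This $H$ is the constant of [6, Lemma 6]. We take the maximum of the product in $M$. This gives the stronger statement, since maximizing the two factors separately can only increase $H$.

*Lemma 4:* If $\mathrm{relax}=0$, every timing path $P=(v_0,\dots,v_k)$ satisfies $\sum_{i=1}^{k-1}w(v_i)\le M$.

PROOF. We may assume $h:=\lfloor k/2\rfloor\ge1$. The $h$ pairs $\{v_i,v_{i+h}\}$, $i=1,\dots,h$, cover $v_1,\dots,v_{k-1}$. Fix one pair. Take a path $Q'$ attaining $a_{\rm ub}^{\to}(v_i)$ and a path $Q''$ attaining $a_{\rm ub}^{\leftarrow}(v_{i+h})$. By (3), $w(v_i)\le\delta(Q')$ and $w(v_{i+h})\le\delta(Q'')$. Joining $Q'$ to $Q''$ along $P$ gives a timing path $Q$ with at least $h$ edges. Therefore $w(v_i)+w(v_{i+h})\le\delta(Q)\le M/h$. Sum over the pairs. ∎

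*Lemma 5:* If $\mathrm{relax}=0$ and a solution $(b,a)$ with $d_b\le d_{\rm ub}$ has load at most $1+\omega$, then $\mathrm{ws}(d_b)\ge-\omega H$.

PROOF. Let $P=(v_0,\dots,v_k)$ be a timing path. Put $T:=\mathrm{rat}(v_k)-\mathrm{at}(v_0)$ and $W:=\sum_{i=1}^{k-1}w(v_i)$. Add the numerators on the left of (4) over all edges of $P$. Each inner vertex $v_i$ contributes exactly $w(v_i)$, so the sum is at least $d_b(P)+W$. The capacities add up to $a_{\max}(v_k)-a_{\min}(v_0)+W$, which is at most $T+W$ by (2). Consequently
$$d_b(P)+W\ \le\ (1+\omega)(T+W).$$
If $P$ has negative slack, then $T<d_b(P)\le d_{\rm ub}(P)$, and Lemma 4 gives
$$d_b(P)-T\ \le\ \omega(T+W)\ \le\ \omega\big(d_{\rm ub}(P)+M\big)\ \le\ \omega H.\qquad∎$$

## III. Exact oracles

### A. Arrival times

The cost of $a(v)$ is an affine function on $B_v$. Returning the cheaper endpoint is therefore an oracle with ratio 1, as observed in [6].

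### B. Linear delay routing

Let $G'$ contain one parallel copy of each edge of $G$ for each wire type. A Steiner tree with wire types is then a Steiner tree in $G'$. In the *linear delay model*, each $f\in E(G')$ has a delay $\mathrm{del}(f)\ge0$. The delay $d_b(u,v)$ is a constant gate delay plus the delay of the tree path from the source of $N(v)$ to $v$.

Consider a net with source $s$ and sinks $t_1,\dots,t_k$. Let $q(f)\ge0$ be the price of the space that $f$ occupies. Let $\pi_i\ge0$ be the sum of $y_e/\mathrm{cap}(e)$ over the edges $e$ of $D$ entering $t_i$. Up to an additive constant, the cost of a tree $Y$ is
$$\sum_{f\in E(Y)}q(f)+\sum_{i=1}^k\pi_i\,\mathrm{del}(Y[s,t_i]),\tag{5}$$
where $Y[s,t_i]$ is the $s$-$t_i$-path in $Y$.

*Theorem 6:* For bounded $k$, a tree minimizing (5) can be found in polynomial time.

PROOF. Place tokens $1,\dots,k$ on $s$. A *move* carries a nonempty set $I$ of tokens, all on the same vertex, along an incident edge $f$ of $G'$. It costs $q(f)+\mathrm{del}(f)\sum_{i\in I}\pi_i$. There are $|V(G)|^k$ token positions, each with at most $2^k|E(G')|$ moves. So Dijkstra's algorithm finds, in polynomial time, a cheapest sequence of moves that brings every token $i$ to $t_i$.

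Every tree $Y$ yields a sequence of cost at most (5). Traverse its edges from $s$ outwards, and carry along each edge the tokens whose sinks lie beyond it.

Conversely, given a sequence, consider the subgraph formed by the edges it uses. In this subgraph take a shortest-path tree $Y$ from $s$ with respect to $\mathrm{del}$, and delete branches without sinks. The sequence pays $q(f)$ at least once for each edge $f$ of $Y$. Token $i$ walks from $s$ to $t_i$ within the subgraph, so its walk has delay at least $\mathrm{del}(Y[s,t_i])$. Hence (5) is at most the cost of the sequence, and a cheapest sequence yields an optimum tree. ∎

*Remark (not needed below).* The exponent here depends on $k$, unlike that of the topology embedding in [6]. The subset recursion of Dreyfus and Wagner [3] removes this dependence. Let $F(I,v)$ be the least cost of moving the tokens in $I$ from $v$ to their sinks, and let $\mathrm{dist}_I$ be the distance when they all move together. Then $F(\{i\},v)=\mathrm{dist}_{\{i\}}(v,t_i)$, and for $|I|\ge2$,
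$$F(I,v)=\min_{u\in V(G),\ \emptyset\ne J\subsetneq I}\big(\mathrm{dist}_I(v,u)+F(J,u)+F(I\setminus J,u)\big).$$
For "$\le$", concatenate sequences. For "$\ge$", split an optimum tree at the last vertex common to its paths from $v$ to these sinks. Each $I$ needs one run of Dijkstra's algorithm in $G'$.

## IV. The overall guarantee

Algorithm 1 is the fractional part (lines 1–12) of [6, Algorithm 3], with the arrival time oracle used in the proof of [6, Theorem 14]. Prices start at 1, the integer $n\ge1$ is arbitrary, and $1/0:=\infty$. The output is the weighted mean defined in Section II-A.

**Algorithm 1** Fractional timing-constrained routing

```
for each of p_max phases do
    for each net N do
        X ← 0
        while X < 1 do
            Y ← answer of the routing oracle for N
            ξ ← min{ 1 − X, 1 / max_r usg_{N,r}(Y) }
            X ← X + ξ
            y_r ← y_r · exp(γ ξ usg_{N,r}(Y))  for all r
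    repeat n times
        for each v ∈ V(D) do
            a(v) ← cheaper endpoint of B_v     (weight ξ = 1/n)
            y_r ← y_r · exp(γ usg_{v,r}(a(v)) / n)  for all r
```

*Theorem 7 (Held et al. [6, Theorem 14]):* Let $\omega>0$. Run Algorithm 1 with a routing oracle of ratio $\sigma$ and
$$\gamma:=\frac{\omega}{\sigma(2+\omega)(3+\omega)},\qquad p_{\max}:=\left\lceil\frac{4(2+\omega)(3+\omega)}{\omega^2}\ln|\mathcal R|\right\rceil,$$
so that $p_{\max}=\mathcal O(\omega^{-2}\log|\mathcal R|)$ for bounded $\omega$.

(a) If $\frac12\le\lambda^*\le2$, the output has load at most $\sigma(1+\omega)\lambda^*$. The routing oracle is called at most $p_{\max}\big(|\mathcal N|+2\sigma(1+\omega)|\mathcal R|\big)$ times.

(b) In the linear delay model, nets with boundedly many pins have a polynomial-time routing oracle with $\sigma=1$.

(c) Suppose that $\sigma=1$, the delay bounds are valid, and a feasible routing exists. Then the output uses each edge of $G$ by at most $1+\omega$, and its worst slack is at least $-\mathrm{relax}-\omega H$. In fact, $\mathrm{relax}=0$.

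PROOF. Each while loop terminates, because a net has finitely many trees, so $\xi$ is bounded away from 0 in all passes but the last. The run has the form required in Section II-A with $\rho=1+\omega$. For nets this follows from the choice of $\xi$, and for vertices from Section II-D.

Suppose that some solution has load at most $\lambda\in[\frac12,2]$. Then $\rho+\sigma\lambda\le\sigma(3+\omega)$, so $\gamma(\rho+\sigma\lambda)\le\omega/(2+\omega)$. By Theorem 1, the output has load at most
$$\sigma\lambda\Big(1+\frac\omega2\Big)+\frac{\sigma\omega}4\ \le\ \sigma(1+\omega)\lambda.\tag{6}$$

For (a), take $\lambda=\lambda^*$. To count the calls, note that each pass of a while loop other than the last has $\xi\,\mathrm{usg}_{N,r}(Y)=1$ for some $r$. By (6) and linearity, this happens at most $2\sigma(1+\omega)p_{\max}$ times for each $r$.

Part (b) is Theorem 6.

For (c), Lemma 3 gives $\mathrm{relax}=0$ and allows $\lambda=1$ in (6). The output thus has load at most $1+\omega$, and Lemma 5 bounds its worst slack. ∎

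*Remark.* The hypothesis on the delay bounds is not an added restriction. The proof of Lemma 6 in [6] also relies on the validity of $d_{\rm ub}$, and (c) fails without it.

To see this, let $D$ be a single edge with $\mathrm{at}=0$, $\mathrm{rat}=3$, and $d_{\rm lb}=d_{\rm ub}=1$, so that its capacity is 1. Let the net have two edge-disjoint trees. The first has delay 3 and uses each of its edges by 1, so it is feasible. The second has delay 1 and uses each of its edges by 3. Giving weight $t$ to the second tree results in load $\max\{3-2t,\,3t\}$, so $\lambda^*=9/5$. For $\sigma=1$, part (a) forces $3t\ge 9/5-27\omega/10$, which exceeds $1+\omega$ when $\omega\le1/5$.

## V. Conclusion

The guarantee of [6] follows from one inequality per phase, one formula for the intervals, one sum per timing path, and one shortest path per oracle call. Like the original theorem, it concerns the fractional solution, before rounding and rerouting. Its congestion and slack bounds hold in any delay model that fits Section II-B, provided the routing oracle is exact, the delay bounds are valid, and a feasible routing exists.
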